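# Learning Which Neighbours to Trust: Near-Optimal Cloud Rounds When an Edge Hosts a Hidden Representative Mixture

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In device-edge-cloud federated learning, an edge server sees a skewed and changing set of devices, and must decide which of them will move its model towards the global optimum. We determine what this decision costs in cloud rounds. Suppose that, in every round, some unknown mixture of the devices at one edge matches the global loss up to a $\delta$-smooth error, and that these mixtures move by at most $S$ in total variation over the whole run. Mobility is otherwise arbitrary. We assume $L$-smooth losses, exact values and gradients, and that every device is reachable in every round.

We propose SIEVE, which reweights devices by one similarity score each. For convex losses with a $\mu$-strongly convex average and $\kappa=L/\mu$, it needs
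$$\tilde O\Big(\sqrt{\delta/\mu}+\min\{\sqrt\kappa,\ (\kappa(1+S))^{1/3}\}\Big)$$
cloud rounds. For non-convex losses with initial gap $\Delta$ and $\chi=L\Delta/\varepsilon^2\ge1$, it finds an $\varepsilon$-stationary point in
$$\tilde O\Big(\delta\chi/L+\min\{\chi,\ \chi^{2/3}(1+S)^{1/3}\}\Big)$$
rounds. Neither bound depends on the model dimension. Up to logarithmic factors, both are optimal among randomized algorithms that make polynomially many oracle calls, even if the mobility trace is known in advance. The convex lower bound is proved for $\delta\ge\mu$.

**CCS CONCEPTS:** • Theory of computation → Distributed algorithms; Mathematical optimization.

**KEYWORDS:** Hierarchical Federated Learning, Device Mobility, Device Selection, Communication Complexity.

## 1 INTRODUCTION

Hierarchical federated learning (HFL) places edge servers between the devices and the cloud. Communication within an edge is cheap, so one would like the edges to do most of the training and to contact the cloud rarely. This works when an edge's loss resembles the global loss. If their difference is $\delta$-smooth, then $\tilde O(1+\sqrt{\delta/\mu})$ cloud rounds suffice for strongly convex problems, and this is optimal [2, 3].

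However, data are usually Non-IID across edges. An edge's average loss can then differ from the global one by a term of smoothness $\Theta(L)$, and the guarantee falls back to the $\sqrt\kappa$ rounds of accelerated gradient descent. Zhang et al. [1] observed that mobility offers a remedy. An edge receives visitors with many kinds of data, and can favour those that pull its model towards the global optimum. Their framework, MIDDLE, does this with a similarity score. Its analysis assumes that all devices participate, so it leaves open what such screening can achieve.

We study this question in the case where screening has something to find: some mixture of the devices at an edge represents the population, but nobody knows which. There are two challenges. First, a mixture that agrees with the global loss at every point visited so far may disagree at the next one. Second, devices leave and are replaced by others with no record, so the edge can lose what it has learned.

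We address both with SImilarity-driven Edge deVice wEighting (SIEVE). The edge trains on its current mixture and the cloud tests the result. If the test fails, the error shows how to improve the mixture. We prove that each failure makes a fixed amount of progress in cross-entropy, and that no algorithm can learn substantially faster.

Write
$$R_{\rm c}=\sqrt{\delta/\mu}+\min\{\sqrt\kappa,\,(\kappa(1+S))^{1/3}\},\qquad R_{\rm n}=\frac{\delta\chi}{L}+\min\{\chi,\,\chi^{2/3}(1+S)^{1/3}\}.$$
Under the assumptions stated in Section 5, our contributions are as follows.

- SIEVE needs $\tilde O(R_{\rm c})$ cloud rounds in the strongly convex case and $\tilde O(R_{\rm n})$ in the non-convex case (Theorems 1 and 2). For small $\delta$ and bounded $S$, this improves $\kappa^{1/2}$ to $\kappa^{1/3}$ and $\varepsilon^{-2}$ to $\varepsilon^{-4/3}$.
- The saving does not inflate the work within the edge. SIEVE uses $\tilde O(\sqrt\kappa)$ and $\tilde O(\chi)$ edge aggregations, the iteration counts of centralized training.
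- We prove lower bounds that match up to logarithms for all randomized algorithms with polynomially many oracle calls (Theorems 3 and 4, the former for $\delta\ge\mu$). These algorithms may use any selection rule, any on-device aggregation, and messages of any size.

## 2 MOTIVATION

Two questions explain our assumption and our design.

**Question 1:** Can an edge with skewed data stand in for the whole population?

**Question 2:** Which similarity tells the edge whom to favour?

**Response to Question 1:** Consider label skew. Class $j$ has an $L$-smooth loss $F_j$, and device $m$ has class proportions $\pi_m$, so that $f_m=\sum_j\pi_{m,j}F_j$. If $\bar\pi$ is the global class distribution, then $F-\sum_m p_mf_m$ has smoothness at most
$$L\,\Big\|\bar\pi-\sum_m p_m\pi_m\Big\|_1 .$$
This can be of order $L$ for equal weights. It is zero for some $p$ whenever $\bar\pi$ lies in the convex hull of the proportions present. With single-class devices, one device of each class is enough, however unbalanced the edge is. The mixture has to change only when one of these representatives leaves.

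**Response to Question 2:** Agreement with the global gradient at the current model is not enough. The edge can enforce it for any mixture by adding a linear correction. What matters is whether the mixture's gradient changes as the global gradient does while the model moves. We therefore compare each device's gradient change with the part of the global gradient change that the edge failed to predict.

## 3 PRELIMINARIES

### 3.1 Federated Learning

There are $M$ devices with losses $f_m:\mathbb R^d\to\mathbb R$. The objective is
$$F(x)=\frac1M\sum_{m=1}^M f_m(x),\qquad F^*=\inf F,$$
and training starts at $0$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We write
$$D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle .$$
We use two standard facts. An $L$-smooth $f$ satisfies $|D_f(u,x)|\le\frac L2\|u-x\|^2$. If $f$ is also convex, then
$$\|\nabla f(u)-\nabla f(x)\|^2\le L\langle\nabla f(u)-\nabla f(x),u-x\rangle. \tag{1}$$

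### 3.2 Cloud Rounds with Mobile Devices

In each cloud round, the devices are partitioned among $N$ edges. An edge may query its own devices repeatedly and adaptively. A query to device $m$ at $x$ returns $f_m(x)$ and $\nabla f_m(x)$. An *edge aggregation* queries all devices of an edge at one point. At the end of the round, the cloud may share all information with everyone.

The sequence of partitions is the *mobility trace*, and it is arbitrary. We call edge 1 the *lead edge* and write $C^t$ for its devices in round $t$. Remark 1 covers the case where the identity of the lead edge is unknown.

## 4 DESIGN OF SIEVE

We first describe the step common to both settings, and then its two versions.

### 4.1 Overview of SIEVE

SIEVE keeps a probability vector $w$ over all $M$ devices, initially uniform. It has a regularization parameter $\rho>0$ and a mixing parameter $\gamma$. Training is a sequence of *trials*, each taking two cloud rounds.

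**Algorithm 1: A Single Trial in SIEVE**

*Input:* a model $x$ with $F(x)$ and $\nabla F(x)$, a centre $c$, and weights $w$.

1. With its current devices $C$, the lead edge forms $h=\sum_{m\in C}w_mf_m$ and
$$\widehat G(u)=h(u)+\langle\nabla F(x)-\nabla h(x),u\rangle+\tfrac\rho2\|u-c\|^2 .$$
It runs a local solver on $\widehat G$ from $x$ and obtains $x^+$.
2. In the next round, all devices are queried at $x^+$.
3. If $x^+$ passes the test, set $x\leftarrow x^+$.
4. Otherwise keep $x$. Compute a score $\zeta_m$ for each $m\in C$, put $\zeta_m=0$ for $m\notin C$, and set
$$w_m\leftarrow\Big(1-\frac\gamma4\Big)\frac{w_me^{\zeta_m}}{\sum_jw_je^{\zeta_j}}+\frac{\gamma}{4M}. \tag{2}$$

The tests and scores use the quantities
$$s=x^+-x,\qquad y_m=\nabla f_m(x^+)-\nabla f_m(x),\qquad \hat y=\sum_{m\in C}w_my_m,$$
$$r=\nabla F(x^+)-\nabla F(x)-\hat y .$$
The residual $r$ is the gradient change that the edge failed to predict.

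### 4.2 Convex Losses

Let $G(u)=F(u)+\frac\rho2\|u-c\|^2$ and $g=\nabla G(x)=\nabla\widehat G(x)$. The edge runs accelerated gradient descent until $\|\nabla\widehat G(x^+)\|\le\|g\|/8$. The trial passes if $\|\nabla G(x^+)\|\le\|g\|/2$. After a failure we use
$$\zeta_m=\frac{\rho}{6L}\cdot\frac{\langle y_m,r\rangle}{\|r\|^2},\qquad\gamma=\frac\rho{16L}. \tag{3}$$

The centres follow the scheme of Monteiro and Svaiter [4]. Start with $A_0=0$ and $v_0=x_0$. At step $k$, let $a>0$ solve $\rho a^2=A_k+a$, and put
$$A_{k+1}=A_k+a,\qquad c=\frac{A_kx_k+av_k}{A_{k+1}} .$$
Query all devices at $c$. Then run trials from $x=c$ until
$$\|\nabla G(x)\|\le\rho\|x-c\|. \tag{4}$$
Set $x_{k+1}=x$ and $v_{k+1}=v_k-a\nabla F(x)$. Restart this scheme from its last iterate every $\lceil\sqrt{8\rho/\mu}\,\rceil$ steps. The weights are never reset.

### 4.3 Non-Convex Losses

Every trial uses $c=x$, and training stops once $\|\nabla F(x)\|\le\varepsilon$. The edge runs gradient descent with step size $1/(L+\rho)$ until
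$$\|\nabla\widehat G(x^+)\|\le\varepsilon/2\qquad\text{or}\qquad\widehat G(x)-\widehat G(x^+)\ge\varepsilon^2/\rho .$$
Put $E=D_F(x^+,x)-D_h(x^+,x)$. The trial passes if both
$$\text{(a)}\ \ E\le\tfrac\rho4\|s\|^2\qquad\text{and}\qquad\text{(b)}\ \ \|r\|\le\tfrac\rho2\|s\| .$$
After a failure we use $\gamma=\rho^2/(64L^2)$ and $\zeta_m=\rho z_m/(8L)$, where
$$z_m=\frac{2D_{f_m}(x^+,x)}{L\|s\|^2}\ \text{ if (a) fails},\qquad z_m=\frac{\langle y_m,r\rangle}{L\|s\|\|r\|}\ \text{ otherwise}. \tag{5}$$

## 5 THEORETICAL ANALYSIS

All results use the first two assumptions and one of the last two.

**Assumption 1.** Every $f_m$ is $L$-smooth.

**Assumption 2 (hidden representative mixture).** In every round $t$ of training, there is a probability vector $p^t$ supported on $C^t$ such that $F-\sum_mp^t_mf_m$ is $\delta$-smooth, where $0\le\delta\le L$. The *turnover* $\frac12\sum_t\|p^{t+1}-p^t\|_1$ is at most $S$. The algorithm is not given $p^t$.

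**Assumption 3 (convex case).** Every $f_m$ is convex and $F$ is $\mu$-strongly convex. Put $\kappa=L/\mu$.

**Assumption 4 (non-convex case).** $F(0)-F^*\le\Delta$, and $\chi=L\Delta/\varepsilon^2\ge1$.

Arrivals and departures of devices outside the support of $p^t$ do not count towards $S$. For a given trial, write $p$ for the mixture of the round in which its first step is run. Assumption 2 gives $\|\sum_mp_my_m-\hat y-r\|\le\delta\|s\|$, so
$$\sum_{m\in C}(p_m-w_m)\langle y_m,r\rangle\ge\|r\|^2-\delta\|s\|\|r\|. \tag{6}$$

The first lemma is the fixed-share argument of Herbster and Warmuth [5], in the form that we need.

**Lemma 1.** Let $0<\gamma\le1$. Suppose that every failed trial has $\max_m|\zeta_m|\le1$ and
$$\langle p-w,\zeta\rangle-\sum_mw_m\zeta_m^2\ge\gamma. \tag{7}$$
Then at most $\frac2\gamma(1+S)\ln\frac{4M}\gamma$ trials fail.

**Proof.** Let $\Theta=\ln(4M/\gamma)$ and $\Phi=-\sum_mp_m\ln w_m$. By (2), each $-\ln w_m$ lies in $[0,\Theta]$. Hence $\Phi\in[0,\Theta]$, and all changes of $p$ together increase $\Phi$ by at most $S\Theta$.

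Since $e^a\le1+a+a^2$ for $|a|\le1$, the normalized exponential update changes $\Phi$ by
$$-\langle p,\zeta\rangle+\ln\sum_mw_me^{\zeta_m}\le-\langle p-w,\zeta\rangle+\sum_mw_m\zeta_m^2\le-\gamma .$$
Mixing with the uniform vector adds at most $-\ln(1-\gamma/4)\le\gamma/2$. Each failure therefore lowers $\Phi$ by at least $\gamma/2$. ∎

A bound on the size of the scores alone would give progress of order $(\rho/L)^2$ per failure. Convexity improves this to order $\rho/L$, and this is the source of the exponent $1/3$.

**Lemma 2.** Under Assumptions 1 to 3, a trial of Section 4.2 can fail only if $\rho\le6L$. If $\rho\ge12\delta$, every failed trial satisfies the hypotheses of Lemma 1.

**Proof.** The definitions give
$$r=\nabla G(x^+)-\nabla\widehat G(x^+),\qquad\hat y+\rho s=\nabla\widehat G(x^+)-g .$$
After a failure, $\|r\|>\frac38\|g\|$ and $\|\hat y+\rho s\|\le\frac98\|g\|\le3\|r\|$. Convexity gives $\langle\hat y,s\rangle\ge0$, so $\|\hat y+\rho s\|^2$ is at least $\rho^2\|s\|^2$. It is also at least $4\rho\langle\hat y,s\rangle$. Therefore
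$$\rho\|s\|\le3\|r\|,\qquad\langle\hat y,s\rangle\le\frac{9\|r\|^2}{4\rho}. \tag{8}$$
Since $0<\|r\|\le2L\|s\|$, we get $\rho\le6L$ and $\gamma\le1$. Since $\|y_m\|\le L\|s\|$, we get $|\zeta_m|\le1/2$.

By (6), (8) and $\rho\ge12\delta$,
$$\langle p-w,\zeta\rangle\ge\frac\rho{6L}\Big(1-\frac{3\delta}\rho\Big)\ge\frac\rho{8L}.$$
By (1), $\sum_{m\in C}w_m\|y_m\|^2\le L\langle\hat y,s\rangle$. Together with (8), this gives
$$\sum_mw_m\zeta_m^2\le\frac{\rho^2}{36L^2}\cdot\frac{L\langle\hat y,s\rangle}{\|r\|^2}\le\frac\rho{16L}.$$
Subtracting proves (7). ∎

**Theorem 1.** Under Assumptions 1 to 3, let $0<\varepsilon<1$ and
$$\rho=\min\big\{7L,\ \max\{12\delta,\ \mu(\kappa(1+S))^{2/3}\}\big\}.$$
SIEVE finds $x$ with $F(x)-F^*\le\varepsilon(F(0)-F^*)$ in
$$O\big(R_{\rm c}\,[\log(2\kappa)\log(2/\varepsilon)+\log(2M\kappa)]\big)$$
cloud rounds and $\tilde O(\sqrt\kappa)$ aggregations per edge.

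**Proof.** *Outer steps.* Let $x^*$ minimize $F$ and put $q=\nabla F(x_{k+1})$. Squaring (4) gives $\langle q,x_{k+1}-c\rangle\le-\|q\|^2/(2\rho)$. Define
$$\mathcal E_k=A_k(F(x_k)-F^*)+\tfrac12\|v_k-x^*\|^2 .$$
By convexity,
$$\begin{aligned}\mathcal E_{k+1}-\mathcal E_k&\le A_k\langle q,x_{k+1}-x_k\rangle+a\langle q,x_{k+1}-v_k\rangle+\tfrac{a^2}2\|q\|^2\\&=A_{k+1}\langle q,x_{k+1}-c\rangle+\tfrac{a^2}2\|q\|^2\le0 .\end{aligned}$$
Also $\sqrt{A_{k+1}}-\sqrt{A_k}\ge a/(2\sqrt{A_{k+1}})=1/(2\sqrt\rho)$, so $A_k\ge k^2/(4\rho)$. Thus
$$F(x_k)-F^*\le\frac{2\rho\|x_0-x^*\|^2}{k^2}\le\frac{4\rho}{\mu k^2}\,(F(x_0)-F^*).$$
Each restart halves the gap. As $\rho\ge\mu$, we need $O(\sqrt{\rho/\mu}\,\log(2/\varepsilon))$ outer steps.

*Passed trials.* After $j$ passed trials with centre $c$, we have $\|\nabla G(c)\|\ge2^j\|\nabla G(x)\|$. Smoothness of $G$ then gives
$$(L+\rho)\|x-c\|\ge(2^j-1)\|\nabla G(x)\| .$$
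So (4) holds once $2^j\ge2+L/\rho$, and each outer step has $O(\log2\kappa)$ passed trials.

*Failed trials.* There are none if $\rho>6L$. Otherwise Lemmas 1 and 2 bound their number over the whole run by
$$\frac{32L}\rho(1+S)\ln(64M\kappa)\le32\sqrt{\rho/\mu}\,\ln(64M\kappa),$$
because $(\rho/\mu)^{3/2}\ge\kappa(1+S)$. Since $\sqrt{\rho/\mu}=O(R_{\rm c})$, the bound on cloud rounds follows.

*Aggregations.* The function $\widehat G$ is $\rho$-strongly convex and $(L+\rho)$-smooth, and $\rho\le7L$. Each of the $\tilde O(\sqrt{\rho/\mu})$ trials therefore needs $\tilde O(\sqrt{L/\rho})$ accelerated gradient steps. ∎

**Theorem 2.** Under Assumptions 1, 2 and 4, let
$$\rho=\min\big\{4L,\ \max\{4\delta,\ L((1+S)/\chi)^{1/3}\}\big\}.$$
SIEVE finds $x$ with $\|\nabla F(x)\|\le\varepsilon$ in $O(R_{\rm n}\log(2M\chi))$ cloud rounds and $\tilde O(\chi)$ aggregations per edge.

**Proof.** *Passed trials.* The definitions give
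$$F(x^+)-F(x)=\widehat G(x^+)-\widehat G(x)-\tfrac\rho2\|s\|^2+E,\qquad\nabla F(x^+)=\nabla\widehat G(x^+)-\rho s+r .$$
By (a), a passed trial lowers $F$ by at least $\widehat G(x)-\widehat G(x^+)+\frac\rho4\|s\|^2$. If the solver stopped by its second rule, this is at least $\varepsilon^2/\rho$.

Otherwise (b) gives $\|\nabla F(x^+)\|\le\frac\varepsilon2+\frac32\rho\|s\|$. Then either training stops, or $\|s\|>\varepsilon/(3\rho)$ and $F$ falls by at least $\varepsilon^2/(36\rho)$. At most $1+36\chi\rho/L$ trials pass.

*Failed trials.* We always have $E\le L\|s\|^2$ and $\|r\|\le2L\|s\|$. A failure therefore requires $s\ne0$ and $\rho<4L$, and in that case $\rho\ge4\delta$. Both scores in (5) lie in $[-1,1]$. If (a) fails, Assumption 2 gives
$$\langle p-w,z\rangle\ge\frac{2E-\delta\|s\|^2}{L\|s\|^2}\ge\frac{\rho/2-\delta}L\ge\frac\rho{4L},$$
where $z_m=0$ outside $C$. If only (b) fails, (6) gives the same bound. The left side of (7) is thus at least $\rho^2/(32L^2)-\rho^2/(64L^2)=\gamma$. By Lemma 1 and $(\rho/L)^3\ge(1+S)/\chi$, the number of failures is at most
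$$128(L/\rho)^2(1+S)\ln(256M\chi)\le128(\chi\rho/L)\ln(256M\chi).$$
Since $1\le\chi\rho/L=O(R_{\rm n})$, the bound on cloud rounds follows.

*Aggregations.* Each solver step lowers $\widehat G$ by at least $\varepsilon^2/(8(L+\rho))$. A trial therefore takes $O(L/\rho)$ steps. ∎

**Remark 1.** SIEVE is deterministic, so the theorems also hold when the trace reacts to the algorithm. If $\delta$, $S$ or the lead edge is unknown, run one copy for each edge and each $\rho$ in a doubling grid, and return the best iterate. The copies share their cloud rounds, and messages grow by a factor $\tilde O(N)$.

**Remark 2.** If $p^t$ were known, we could set $w=p^t$. The left side of (7) could then never be positive, so no trial would fail for $\rho\ge12\delta$. This gives $\tilde O(1+\sqrt{\delta/\mu})$ and $O(1+\delta\chi/L)$ rounds for every $S$. The second terms of $R_{\rm c}$ and $R_{\rm n}$ are the cost of not knowing the mixture.

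## 6 OPTIMALITY RESULTS

We now show that this cost is unavoidable. An algorithm in this section may be randomized, may know the trace and all parameters, and may query arbitrary points. It uses $T$ cloud rounds and at most $Q\ge2$ queries in total.

### 6.1 Common Setting

Both constructions have $H=Bk$ *stages*, grouped into $B$ consecutive *blocks* of $k$ stages. Stage $e$ has an independent uniform secret $b_e$ of $\ell\ge2$ bits. We will show that an algorithm can get through only one stage per round.

There are three edges, and every device is either *odd* or *even*. Some devices are *visitors*, each assigned to one block, and the rest are *residents*. In round $t\le H$, the lead edge hosts the visitors of the block containing stage $t$. All other odd devices are at the *odd edge*, and all other even devices are at the *even edge*. This trace does not depend on the secrets. The mixture $p^t$ will change only between blocks, so the turnover is at most $B-1$.

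We compare each run with a *truncated run*, in which certain terms are deleted from the losses in each round. A query of the truncated run is *bad* if the deletion changes its answer. If no query is bad, the two runs coincide, by induction over the queries. We condition on the algorithm's random seed throughout. Averaging at the end yields a fixed hard instance.

### 6.2 Convex Losses

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let $\mu\le\delta\le L$, $S\ge0$, and
$$T+1\le c_0R_{\rm c}/\log^{3/2}(Q\kappa).$$
There are $M\le\kappa^2$, $d\le(Q\kappa)^{O(1)}$ and a three-edge trace such that every algorithm, on some instance satisfying Assumptions 1 to 3, returns with probability at least $1/2$ a point with
$$F(x)-F^*>\tfrac12(F(0)-F^*).$$

**Proof.** Scale so that $\mu=1$, and let $n=H\ell$.

*Step 1: a chain of trees.* Stage $e$ is a complete binary tree of depth $\ell$. The secret $b_e\in\{0,1\}^\ell$ identifies one *true leaf*, which also serves as the root of stage $e+1$. The root of stage 1 is called $o$. The *true path* runs from $o$ to the true leaf $o'$ of stage $H$ and has $n$ links.

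Let $\mathcal L(e,i,\beta)$ be the set of all links of stage $e$ that join a node of depth $i-1$ to its child in direction $\beta$. For $j\in[k]$ and $i\in[\ell]$, a device of *class* $(j,i)$ holds $\mathcal L(e,i,b_{e,i})$ for the $j$-th stage $e$ of every block. Its parity is that of $i$.

There are equally many residents of each class. There is also one visitor $(e,i,\beta)$ for each stage, depth and direction, assigned to the block of $e$. If $e$ is the $j$-th stage of its block, this visitor holds the links of class $(j,i)$, except that in stage $e$ it holds $\mathcal L(e,i,\beta)$. We call it *true* if $\beta=b_{e,i}$ and *false* otherwise. The links of any one device form a matching.

Let $V$ be the number of nodes. Assign them to distinct coordinates of $\mathbb R^d$ uniformly at random, independently of the secrets.

*Step 2: the losses.* Put
$$\tau=\frac1{32(n+1)},\qquad\Lambda=32k\ell\,n(n+1),\qquad R=21\Lambda(n+1).$$
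For a matching $\mathcal L$, let $A_{\mathcal L}z=(z_u-z_v)_{(u,v)\in\mathcal L}$, so that $\|A_{\mathcal L}\|\le\sqrt2$. Define
$$g_{\mathcal L}(z)=\max_{\|y\|\le3(n+1)}\ \langle y,A_{\mathcal L}z\rangle-\tau\|y\|_1-\tfrac12\|y\|^2 .$$
This function is nonnegative, convex, 2-smooth and $3\sqrt2(n+1)$-Lipschitz. It depends on $z$ only through
$$\tfrac12\sum_{(u,v)\in\mathcal L}(|z_u-z_v|-\tau)_+^2, \tag{9}$$
and it equals (9) when $\|z\|\le2(n+1)$. Deleting links with $|z_u-z_v|\le\tau$ changes neither its value nor its gradient at $z$. Flattening links in this way follows Woodworth and Srebro [6].

As in Carmon et al. [7], let $\psi(x)=x/\nu$ with $\nu=\sqrt{1+\|x\|^2/R^2}$. Then $\|\psi(x)\|\le R$. The Jacobian $(I-\psi\psi^\top/R^2)/\nu$ has norm at most 1. It is $(3/R)$-Lipschitz, since its two factors are $(2/R)$- and $(1/R)$-Lipschitz. A device holding $\mathcal L$ has the loss
$$f(x)=\|x\|^2+\varphi(\psi(x)),\qquad\varphi(z)=\Lambda g_{\mathcal L}(z)-2(n+1)z_o .$$
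The function $\varphi$ is convex, $2\Lambda$-smooth and $(R/3)$-Lipschitz. Hence $\varphi\circ\psi$ is $(2\Lambda+1)$-smooth and satisfies $D_{\varphi\circ\psi}(u,x)\ge-\frac12\|u-x\|^2$. So $f$ is 1-strongly convex and $L_0$-smooth, where
$$L_0=2\Lambda+3\le131\,k^3B^2\ell^3. \tag{10}$$

Take the fewest residents for which $M\ge4nL_0$. Then $M\le L_0^2$. Let $p^t$ be uniform on the true visitors at the lead edge. There is exactly one for each class, so this mixture equals the average over the residents. There are only $2n$ visitors, so $F$ differs from this average by a function of smoothness at most $(2n/M)\cdot2L_0\le1\le\delta$. Assumption 2 therefore holds if $B\le1+S$.

*Step 3: a good output must reach $o'$.* We have $F(0)=0$. Choose $x^\circ$ so that $\psi(x^\circ)$ is the indicator of the true path. Then $\|x^\circ\|^2\le\frac98(n+1)$. Only the $n$ false visitors have a stretched link at this point, and they have one each. Thus
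$$F^*\le\tfrac98(n+1)-2(n+1)+\frac{\Lambda n}{2M}\le-\tfrac12(n+1).$$

Now let $z=\psi(x)$ satisfy $|z_{o'}|\le\tau/2$, and suppose that $F(x)<0$. Since $\|z\|\le\|x\|$, we get $\|z\|\le2(n+1)$, so (9) applies. Each link of the true path is held by at least a $1/(2k\ell)$ fraction of the devices. By Cauchy–Schwarz along the path,
$$\begin{aligned}F(x)&\ge-2(n+1)z_o+\frac{\Lambda}{4k\ell n}\big(z_o-(n+1)\tau\big)_+^2\\&=(n+1)\big[-2z_o+8(z_o-\tfrac1{32})_+^2\big]\ \ge\ -\tfrac3{16}(n+1).\end{aligned}$$
So every $x$ with $|\psi(x)_{o'}|\le\tau/2$ has $F(x)>F^*/2$. This is the inequality claimed in the theorem.

*Step 4: one stage per round.* Call a node $v$ *active* at $x$ if $|\psi(x)_v|>\tau/2$. At most $W=4R^2/\tau^2$ coordinates exceed this threshold at any $x$.

In round $t$ of the truncated run, delete all links of stages after $t$. At the odd and even edges, also delete the links of stage $t$ with $i\ge2$. A bad query must activate an endpoint of a deleted link held by the queried device.

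By induction, everything known before round $t$ depends only on the secrets and node coordinates of stages before $t$, and on the coordinate of $o$. Consider each edge in round $t$.

- At the even edge, the answers involve nothing further. The deleted links touch only non-root nodes of stages $t$ and later.
- At the odd edge, the answers further involve only $b_{t,1}$ and the depth-1 nodes of stage $t$. The deleted links touch only deeper nodes and later stages.
- At the lead edge, the answers may involve all coordinates of stage $t$. They do not depend on $b_t$, because visitor $(t,i,\beta)$ holds $\mathcal L(t,i,\beta)$ whatever the secret is. The deleted links touch only the true leaf of stage $t$ and non-root nodes of later stages.

Condition on everything that the query can depend on. In the last case, the true leaf is still uniform among $2^\ell$ leaves. Every other node that a deleted link can touch has a uniform coordinate among at least $d-V$ free ones.

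If $T<H$, the same reasoning applies to the output and the leaves of stage $H$. So the probability that some query is bad, or that the output activates $o'$, is at most
$$(Q+1)\,W\Big(2^{-\ell}+\frac V{d-V}\Big).$$
Whenever $L_0\le\kappa$, we have $W=O(\kappa^6)$ and $V\le\kappa2^{\ell+1}$. This probability is then at most $1/2$ for suitable $\ell=O(\log(Q\kappa))$ and $d=(Q\kappa)^{O(1)}$.

*Step 5: parameters.* It suffices to treat the larger term of $R_{\rm c}$. If that is the second term, put
$$\kappa'=\frac\kappa{131\ell^3},\qquad B=\big\lfloor\min\{1+S,\sqrt{\kappa'}\}\big\rfloor,\qquad k=\big\lfloor(\kappa'/B^2)^{1/3}\big\rfloor .$$
For small $c_0$, the hypothesis on $T$ forces $\kappa'\ge1$. Then (10) gives $L_0\le\kappa$, and $H\ge\frac12(\kappa'B)^{1/3}\ge T+1$.

If the first term is larger, take $k=1$ and $B=\lfloor\sqrt{\delta/(262\ell^3)}\rfloor\ge T+1$, so that $L_0\le\delta/2$. Use a static trace in which the lead edge hosts only one odd resident, and every other device stays at the edge of its parity. That resident satisfies Assumption 2 with zero turnover. Step 4 applies with the lead edge treated as a second odd edge. ∎

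### 6.3 Non-Convex Losses

**Theorem 4.** There is an absolute constant $c_0>0$ with the following property. Let $0\le\delta\le L$, $S\ge0$, $\chi\ge1$, and
$$T+1\le c_0R_{\rm n}/\log^{7/2}(Q\chi).$$
There are $M,d\le\chi$ and a three-edge trace such that every algorithm, on some instance satisfying Assumptions 1, 2 and 4, returns with probability at least $1/2$ a point with $\|\nabla F(x)\|>\varepsilon$.

**Proof.** *Step 1: the losses.* Let $x=(x_{e,i})\in\mathbb R^{H\ell}$ and $b_e\in\{\pm1\}^\ell$. Fix a nondecreasing $C^2$ function $\sigma$ that is 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$. Define gates
$$\Gamma_0=1,\qquad\Gamma_e(x)=\prod_{i=1}^\ell\sigma(b_{e,i}x_{e,i}).$$
For a parity $\pi\in\{0,1\}$ and an array $a=(a_{e,i})$, put
$$f_{\pi,a}(x)=\tfrac18\|x\|^2-2\sum_{e\equiv\pi\ (\mathrm{mod}\ 2)}\Gamma_{e-1}(x)\sum_{i=1}^\ell(2+a_{e,i}\arctan x_{e,i}).$$
This is affine in $a$.

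Let $K$ be the power of two with $k\ell\le K<2k\ell$. Let $u_1,\dots,u_K$ be the rows of a $K\times K$ Hadamard matrix, restricted to $k\ell$ columns. Each block has one visitor for each parity, each $j\in[K]$ and each sign. Its array is $\pm\sqrt{k\ell}\,u_j$ on that block and $b$ on all other blocks. Each parity also has $2KB$ residents, with array $(1+1/B)b$. Thus $M=8KB$.

The visitors of each parity have average array $(1-1/B)b$, so
$$F=\tfrac12(f_{0,b}+f_{1,b})=\tfrac18\|x\|^2-\sum_{e=1}^H\Gamma_{e-1}(x)\sum_{i=1}^\ell\big(2+\arctan(b_{e,i}x_{e,i})\big).$$

The restriction $\bar b$ of $b$ to a block equals $\sum_j\lambda_ju_j$, where $\lambda_j=\langle\bar b,u_j\rangle/K$. By orthogonality, $\|\lambda\|_1\le\sqrt K\|\lambda\|=\sqrt{k\ell}$. So $\bar b$ lies in the convex hull of the vectors $\pm\sqrt{k\ell}\,u_j$, and each block's visitors have a mixture exactly equal to $F$. Assumption 2 holds if $B\le1+S$.

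Each stage term depends on at most $2\ell$ variables, and its second partial derivatives are $O(\ell\sqrt{k\ell})$. Terms of the same parity use disjoint variables. Hence the smoothness and the initial gap are bounded by
$$L_0=C_1\ell^{5/2}\sqrt k,\qquad\Delta_0=4H\ell,$$
for an absolute constant $C_1\ge1$.

*Step 2: a good output must open the last gate.* Suppose that $\Gamma_H(x)<1$, and let $e$ be the first stage with $\Gamma_e(x)<1$. Then $\Gamma_{e-1}(x)=1$, and $v=b_{e,i}x_{e,i}<1$ for some $i$. Since $\sigma'\ge0$ and $2+\arctan(\cdot)>0$,
$$b_{e,i}\,\partial_{e,i}F(x)\le\frac v4-\frac1{1+v^2}\le-\frac14 .$$
The last inequality follows by considering $v\le-1$ and $|v|<1$ separately. So $\|\nabla F(x)\|\ge1/4$.

*Step 3: one stage per round.* In round $t$ of the truncated run, delete all terms with $e>t$. Everything known before round $t$ then depends only on $b_1,\dots,b_{t-1}$. A deleted term $e$ can affect a query only if the signs of $(x_{e-1,i})_i$ equal $b_{e-1}$.

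At the lead edge, and at the edge whose parity differs from that of $t$, the answers depend only on $b_1,\dots,b_{t-1}$. Their deleted terms have $e-1\ge t$. At the remaining edge, the answers depend only on $b_1,\dots,b_t$, and the deleted terms have $e-1\ge t+1$. In every case, $b_{e-1}$ is independent of the query.

If $T<H$, the output is likewise independent of $b_H$. The probability of a bad query, or of an output with $\Gamma_H>0$, is at most $(Q+1)H2^{-\ell}$. This is at most $1/2$ when $H\le\chi$ and $\ell=\lceil\log_2(4Q\chi)\rceil$.

*Step 4: parameters.* Replace each loss $f$ by $(L\theta^2/L_0)f(x/\theta)$, where $\theta=8\varepsilon L_0/L$. The losses become $L$-smooth, and the bound of Step 2 becomes $2\varepsilon$. The initial gap is at most $\Delta$ provided that $64L_0\Delta_0\le\chi$, that is,
$$k^{3/2}B\le\chi':=\frac\chi{256\,C_1\ell^{7/2}}. \tag{11}$$
This condition also gives $H,M,d\le\chi$.

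If the second term of $R_{\rm n}$ is the larger, take $B=\lfloor\min\{1+S,\chi'\}\rfloor$ and $k=\lfloor(\chi'/B)^{2/3}\rfloor$. For small $c_0$, we have $\chi'\ge1$ and $H\ge\frac12\chi'^{2/3}B^{1/3}\ge T+1$.

Otherwise, rescale with $\delta/2$ in place of $L$, and take $k=1$ and $B=\lfloor\delta\chi'/(2L)\rfloor\ge T+1$. Use the static trace from the end of the proof of Theorem 3. ∎

### 6.4 The Effect of Steady Mobility

Suppose that the representative devices are replaced at a steady rate $P\in(0,1]$. Formally, the turnover during the first $t$ rounds is at most $Pt$, for every $t$.

**Corollary 1.** Under the remaining conditions of Theorems 1 to 4, and up to logarithmic factors, the optimal numbers of cloud rounds in the convex and non-convex cases are
$$\kappa^{1/3}+\sqrt{\kappa\,(\delta/L+P)}\qquad\text{and}\qquad\chi^{2/3}+\chi\,\big(\delta/L+\sqrt P\big).$$

**Proof.** For the upper bounds, apply Theorems 1 and 2 with $S=PT$ and solve for $T$.

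For the lower bounds, the terms without $P$ follow from Theorems 3 and 4 with $S=0$. For the others, use blocks of length $k=\lceil1/P\rceil$, which respect the turnover rate. Take $B$ as large as $k^3B^2\le\kappa'$ or (11) allows. This gives $H=\Omega(\sqrt{\kappa'P})$ or $H=\Omega(\chi'\sqrt P)$, respectively. If even $B=1$ is not allowed, then the term with $P$ is already $\tilde O(\kappa^{1/3})$ or $\tilde O(\chi^{2/3})$. ∎

**Remark 3.** Mobility acts on these bounds in two ways. New arrivals can reduce $\delta$ by supplying missing kinds of data, while departures raise $P$. Up to logarithms, turnover is free for $P\le\kappa^{-1/3}$ in the convex case and for $P\le\chi^{-2/3}$ in the non-convex case. At constant $P$, screening has no worst-case advantage beyond logarithmic factors.

## 7 RELATED WORK

Mobility in HFL was analysed by Feng et al. [8], who emphasized lost uploads, and by Chen et al. [9], who emphasized the mixing of data across edges. Jahani et al. [10] studied mobility in decentralized learning. MIDDLE [1] added on-device aggregation and similarity-based selection, and it is the source of our question. These works give upper bounds for particular averaging algorithms.

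On device selection, Oort [11] ranks devices by a statistical utility, and Cho et al. [12] showed that favouring high losses trades speed against bias. DivFL [13] chooses subsets whose gradients approximate the current global gradient. MeritFed [14] learns aggregation weights by mirror descent in order to serve a target client. Our weights instead build a surrogate on which the edge trains between cloud rounds.

That surrogate comes from DANE [15]. When a known local loss is similar to the global one, the optimal convex rate is due to Arjevani and Shamir [2] and Kovalev et al. [3]. Patel et al. [16] studied the non-convex case under similarity. Under Assumption 2, no known local loss need be similar, so those guarantees give no improvement over $\sqrt\kappa$ and $\chi$. Lee et al. [17] and Jin et al. [18] reduce the number of full gradients using uniformly sampled losses, which an arbitrary trace does not provide.

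The closest algorithmic ideas concern learned preconditioners. Jiang, Jin and Mokhtari [19] update a Hessian estimate by online learning after rejected steps. The accelerated version [20] obtains a dimension-dependent $\tilde O(\sqrt d/T^{5/2})$ error for convex functions with Lipschitz Hessians. Jambulapati et al. [21] recover a nonnegative combination of given matrices that approximates a fixed unknown matrix, which corresponds to static quadratic losses. Our mistake-driven multiplicative update is in the style of Winnow [22] and fixed share [5]. Our contribution is the pair of dimension-free rates for general smooth losses with changing devices, together with the matching lower bounds.

## 8 CONCLUSION

When an edge hosts a hidden representative mixture, reweighting by similarity lowers the exponent of the cloud-round complexity. For small mismatch and bounded turnover, the cost is $\kappa^{1/3}$ for strongly convex objectives and $\chi^{2/3}$ for non-convex ones. Turnover multiplies each by $(1+S)^{1/3}$ until the standard rate is reached, and these bounds are optimal up to logarithms.

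Our upper bounds use exact oracles, continuous weights, and a response from every device at each test. Whether the same rates are possible with noisy gradients or with a hard limit on the number of selected devices remains open.
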